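# Two Lineup Mechanisms for One Open-Ended Question, and an Exponential Lower Bound Without Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detail-free peer prediction for a single question usually asks for a forecast over all possible answers. This is out of reach when answers are texts or real vectors. We show that interaction can replace the forecast, and that short simultaneous reports cannot.

We give two three-round **Lineup mechanisms**, for three and for two heterogeneous agents. Each agent sends her signal, at most one more element of a signal space, and at most two bits. Payments are **bounded**. Both mechanisms are **strongly truthful** for every full-support, stochastically relevant common prior (second order relevant, for three agents). Signals may be continuous, in which case invertible reports play the role of permutations. The cost of a misreport is bounded below in terms of total variation distances and likelihood ratios, with **no dependence on the number of signals**.

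In contrast, take any single-round mechanism with $n\in\{2,3\}$ agents, $N$ signals, $k$-bit reports and payments in $[0,1]$. There is a prior under which ignoring one's signal costs only $O(\sqrt{k/N^{n-1}})$, although every misreport in a Lineup mechanism costs a constant. Removing interaction therefore makes reports **exponentially longer**. For three agents, with incentives measured against the standard deviation of the payment, the rate is tight up to a factor $O(\log N)$. Reports of $\Omega(N)$ bits are needed even for a fixed number of homogeneous agents in the model of the Bayesian Truth Serum.

**Keywords:** Peer prediction · Communication complexity · Quantile elicitation.

## 1 Introduction

Peer prediction pays agents for answers that nobody can verify. Suppose three referees read a manuscript and each writes a paragraph about its main weakness. Their impressions are correlated in a way that they understand and the editor does not. The editor wants honest paragraphs to be the best-paid equilibrium.

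The Differential Peer Prediction (DPP) mechanisms of Schoenebeck and Yu [20] achieve this in principle. In the two-round version, one referee states two probability distributions over all possible paragraphs. In the single-round version she states one number, about a randomly drawn *virtual* signal. That number scores her improved forecast only if the virtual signal equals an actual report, which for paragraphs almost never happens. So one version has enormous reports, and the other has negligible incentives.

We ask whether this dilemma is inherent. We look for the following properties at once.

**Strongly Truthful and Detail-Free** Truth-telling is a strict equilibrium and has higher welfare than any equilibrium whose reports lose information. The mechanism does not know the prior.

**General Signals** Agents may be heterogeneous, and signals may be continuous.

**Short Reports** Nobody sends much more than two answers' worth of data.

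**Non-vanishing Incentives** Payments are bounded, and the cost of misreporting does not shrink merely because there are more possible answers.

Three rounds suffice for all four properties. No single-round mechanism that is ignorant of the prior has even the last two.

### 1.1 Related Work

| | # agents | Report beyond the signal | Strongly truthful | General signals |
|---|---|---|---|---|
| BTS [13] | ∞ | a distribution | ✓ | |
| Disagreement [9] | 6 | a distribution | symmetric equilibria | |
| Two-round DPP [20] | 3 | two distributions | ✓ | ✓ |
| Single-round DPP [20] | 3 | one number | ✓ | countable only |
| Lineup | 2 or 3 | one signal, ≤ 2 bits | ✓ | ✓ |

**Single Task Setting** Miller et al. [12] assume that the mechanism knows the prior. The Bayesian Truth Serum (BTS) [13] and its successors [9, 16, 23] collect forecasts instead. DPP is the closest work to ours. We use its model, its relevance condition (due to Zhang and Chen [23]), and its plan of making welfare an information-monotone quantity [10]. DPP relies on the logarithmic score, so its payments are unbounded. Prelec [14] gives two-agent mechanisms that also apply this score to forecasts.

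**Multi-task Setting** With many similar tasks, a mechanism can contrast reports on the same task with reports on different tasks [4, 21]. The number of tasks required is studied in [1, 8]. With one question there is no second task, and we pay an agent to forge the contrasting report.

**Large Signal Spaces** Qiu et al. [15] apply DPP to free-form answers, using a language model's probabilities as forecasts. Wei et al. [22] elicit samples approximately truthfully from many reports. Robertson [17] uses a strategic critic and independent replications of a worker.

### 1.2 Our Contributions

- We define Lineup mechanisms for three and for two agents. For full-support, stochastically relevant priors they are strongly truthful, with bounded payments and short reports. Our bounds on the cost of misreporting a signal do not involve the size of the signal space (Theorems 1 and 2).
- For three agents with $\ell$-bit signals, a variant with $\ell+2$ rounds also bounds the welfare of approximate equilibria, with an error linear in $\ell$ (Theorem 3).
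- We bound the incentives of *every* single-round mechanism with $k$-bit reports, in *every* strategy profile, on a suitable prior (Theorem 4). This separates one round from three exponentially (Corollary 1). It also shows that the virtual signals of [20] are nearly optimal for a single round (Proposition 1).
- We show that, with bounded payments, constant incentives and a fixed number of agents, reports in the BTS model need $\Omega(N)$ bits (Theorem 5).

### 1.3 Summary of Our Techniques

**Decoys** A quantile at a uniformly random level is an exact sample from an agent's belief, and quantiles can be strictly elicited. We use this to obtain a *decoy* for a peer's report. A judge then bets on which of the two items is real, as in contrastive estimation [6]. In any equilibrium the decoy is garbled exactly as the real report is. Garbling can therefore only make the judge's task harder.

**Audits** A peer who has seen the judge's report guesses his bet, and both are fined if the guess is wrong. A judge who lied must then bet as his false signal would, or pay the fine. Related consistency checks appear in [3, 9, 16].

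**Counting** In a single round, the mechanism sees the prior only through a table of $kN$ bits per agent. Such tables cannot correlate with a random prior of much greater description length. Similar counting is used in communication problems where the referee does not know the function [7].

## 2 Preliminaries

### 2.1 Peer Prediction Mechanisms

Agent $i$ observes a signal in a standard Borel space $\mathcal X_i$. We identify $\mathcal X_i$ with a Borel subset of $[0,1]$ by any fixed encoding. The common prior $P$ has marginals $\mu_i$, with product $\mu$. It has *full support* if it has a density $p>0$ with respect to $\mu$. We fix a version of $p$ whose conditional densities are finite and positive everywhere.

A strategy chooses each move as a measurable function of the agent's signal, her independent private seed, and the messages she has received. Agents are risk neutral and communicate only through the mechanism. *Welfare* is the sum of ex ante payments. In an *$\varepsilon$-equilibrium*, no agent can gain more than $\varepsilon$ ex ante by deviating. An equilibrium ($\varepsilon=0$) is *strict* if every deviation that changes a move with positive probability is strictly worse.

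An agent's first move is her *report* $\theta_i(x_i)\in\mathcal X_i$, where $\theta_i$ may be random. The rule $\theta_i$ is *blind* if the report is independent of the signal. It is *invertible* if the signal is almost surely a function of the report. On a finite space where every signal has positive probability, the invertible rules are exactly the permutations.

**Definition 1.** A mechanism is *strongly truthful* at $P$ if truth-telling is a strict equilibrium, no equilibrium has higher welfare, and every equilibrium with a non-invertible reporting rule has strictly lower welfare.

A *role assignment* $\pi$ names a judge $J$ and a target $T$, whose signals we write as $j$ and $t$. With three agents, the remaining agent $F$ has signal $f$. With two agents, $f$ is a constant.

**Definition 2.** $P$ is *relevant* if, for every $\pi$ and all $j\ne j'$, we have $P_{T|f,j}\neq P_{T|f,j'}$ on a set of $f$ of positive probability.

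For two agents this is ordinary stochastic relevance. For three agents and finite spaces it is the second order stochastic relevance of [20, 23].

Our quantitative bounds use the likelihood ratio

$$r(t\mid f,j)=\frac{p(t\mid f,j)}{p(t\mid f)}=\frac{p(j\mid f,t)}{p(j\mid f)}$$

and two distances:

$$D=\min_\pi \mathbb E\,\mathrm{TV}(P_{T|f,j},P_{T|f}),\qquad \delta(j,j')^2=\min_\pi\mathbb E_{f|j}\,\mathrm{TV}(P_{T|f,j},P_{T|f,j'})^2 .$$

The second minimum is over assignments whose judge is the owner of $j$ and $j'$.

### 2.2 Proper Scoring Rules

**Bets at a random price [2, 19].** Let $Y\in\{0,1\}$ have mean $q$. An agent sees a uniform price $\tau\in[0,1]$, chooses $\beta\in\{0,1\}$, and receives $\beta(Y-\tau)$. If she bets as though the mean were $q'$, she earns

$$\int_0^{q'}(q-\tau)\,d\tau=\tfrac12q^2-\tfrac12(q-q')^2. \tag{1}$$

**Quantiles at a random level [5].** The *pinball loss* is

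$$L_u(z,d)=(u-\mathbf 1[z<d])(z-d)\in[0,1].$$

Let $Z\in[0,1]$ have quantile function $Q$. For all but countably many $u$, the unique minimizer of $\mathbb E L_u(Z,d)$ is $d=Q(u)$. If $u$ is uniform and independent of $Z$, then $Q(u)$ has the law of $Z$, and

$$\mathbb E L_u(Z,Q(u))=\mathbb E\,(u-\tfrac12)Q(u). \tag{2}$$

To check (2), write $Z=Q(u')$ with $u'$ uniform. The coefficient of $Q(u')$ integrates over $u$ to $u'-\frac12$. The coefficient of $Q(u)$ integrates over $u'$ to $0$.

## 3 Forgers, Targets and Judges: Strongly Truthful Lineup Mechanisms

Our mechanisms end with the same step. Hats denote reports.

> **Lineup with decoy $d\in\mathcal X_T$**
>
> 1. Flip a hidden fair coin $Y$. Set $(x,y)=(\hat t,d)$ if $Y=1$ and $(x,y)=(d,\hat t)$ otherwise. Draw a uniform price $\tau\in[0,1]$.
> 2. The judge sees $(\hat f,x,y,\tau)$ and answers $\beta\in\{0,1\}$.
> 3. At the same time, the target sees $(\hat f,\hat j,x,y,\tau)$ and guesses $\beta$ with $\gamma\in\{0,1\}$.
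> 4. The *score* is $S=\beta(Y-\tau)$. The *fine* is $M=\mathbf 1[\beta\ne\gamma]$.

Define

$$q_j=q_j(f,x,y)=\frac{r(x\mid f,j)}{r(x\mid f,j)+r(y\mid f,j)} .$$

The truthful answers are $\beta=\mathbf 1[q_j(\hat f,x,y)>\tau]$ and $\gamma=\mathbf 1[q_{\hat j}(\hat f,x,y)>\tau]$.

In the *ideal lineup*, $\hat f=f$, $\hat t=t$, and the decoy is a signal $t'$ drawn as follows.

- With three agents, $t'\sim P_{T|f}$.
- With two agents, draw a fresh $j^*\sim P_{J|t}$ and then $t'\sim P_{T|j^*}$.

In both cases $(f,j,t,t')$ has density

$$p(f,j)\;r(t\mid f,j)\;p(t\mid f)\,p(t'\mid f)\,W(t,t'), \tag{3}$$

where $W$ is positive and symmetric. For three agents, $W=1$. For two agents, $W(t,t')=\int r(t\mid j^*)r(t'\mid j^*)\,d\mu_J(j^*)$. Hence $W\ge\alpha$, where we set $\alpha=1$ for three agents and $\alpha=\inf r$ for two.

By (3), $\Pr[Y=1\mid f,j,x,y]=q_j$ in the ideal lineup. Taking expectations in that lineup, set

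$$V_\pi=\tfrac12\mathbb E(q_j-\tfrac12)^2,\qquad G_\pi(j)=\tfrac12\mathbb E[q_j^2\mid j],\qquad \Delta_\pi(j,j')=\tfrac12\mathbb E[(q_j-q_{j'})^2\mid j].$$

Since $\mathbb E q_j=\frac12$, a truthful judge's expected score is $\mathbb E G_\pi(j)=\frac18+V_\pi$.

The next three lemmas assume that $P$ is relevant and has full support. They are proved in Appendix A.

**Lemma 1 (Dimension-free gaps).** We have $V_\pi\ge\alpha D^2/8$, and $\Delta_\pi(j,j')>0$ whenever $j\ne j'$. If $r\le K$, then $\Delta_\pi(j,j')\ge\alpha\,\delta(j,j')^2/(8K^2)$.

**Lemma 2 (Audit).** Suppose the lineup is ideal and the target answers truthfully. Given the judge's signal and seed,

$$\mathbb E[S-M]\le G_\pi(j)-\Delta_\pi(j,\hat j),$$

with equality exactly when $\beta=\gamma$ almost surely. If his report is blind, then $\mathbb E\Delta_\pi(j,\hat j)\ge V_\pi$.

The *$\theta$-garbled lineup* is obtained from the ideal one by showing the judge $\hat f=\theta_F(f)$, $\hat x=\theta_T(x)$ and $\hat y=\theta_T(y)$, with independent randomness in the three applications. Let

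$$\hat q=\mathbb E[q_j\mid j,\hat f,\hat x,\hat y],\qquad V_\pi(\theta)=\tfrac12\mathbb E(\hat q-\tfrac12)^2 .$$

**Lemma 3 (Strict data processing).** In the $\theta$-garbled lineup, every judge has $\mathbb ES\le\frac18+V_\pi(\theta)$. Moreover, $V_\pi(\theta)\le V_\pi$, with equality only if $\theta_T$ is invertible. If $\theta_T$ is blind, then $V_\pi(\theta)=0$.

### 3.1 The Three-Agent Lineup Mechanism

The third agent acts as a *forger*. She is paid for the accuracy of a quantile and has no stake in the lineup.

> **Mechanism 1** Three-agent Lineup
>
> 1. All agents report their signals.
> 2. Draw and announce a uniform role assignment. The forger alone is told a uniform $u\in[0,1]$. She names $d\in\mathcal X_T$.
> 3. Run the lineup with decoy $d$.
> 4. Pay the forger $-L_u(\hat t,d)$, the target $-M$, and the judge $L_u(\hat t,d)+S-M$.

A truthful forger names the $u$-quantile of $P_{T|f}$. All payments lie in $[-2,2]$.

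**Theorem 1.** *If $P$ is relevant and has full support, Mechanism 1 is strongly truthful. Moreover:*

1. *Against truthful peers, an agent whose report is blind loses at least $D^2/24$.*
2. *Against truthful peers, if $r\le K$, an agent with signal $j$ who reports $j'$ loses at least $\delta(j,j')^2/(24K^2)$.*
3. *Every equilibrium in which all reports are blind has welfare at least $D^2/8$ below that of truth-telling.*

*The first two bounds hold whatever the agent does in later rounds.*

The proof is in Appendix B.1. Intuitively, an agent reports before she learns her role, and her report matters to her when she is the judge. The pinball loss is only a transfer, so the payments sum to $S-2M$, which Lemma 3 controls.

### 3.2 The Two-Agent Lineup Mechanism

With two agents, nobody can play the forger without also being the judge or the target. However, the lineup only needs a decoy that is *exchangeable* with the real signal. The chain $t\to j^*\to t'$ is reversible, so it provides one. This is the chain behind Samet's iterated expectations [18]. We implement it by asking the target for a sample of the judge's sample of her report.

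The target now makes the decoy and also risks the fine, so she might distort the decoy to avoid the fine. We therefore use two modes. The *bonus* mode has no fine and produces the welfare. The *audit* mode produces the incentive to report truthfully, and the judge's expected earnings in it are charged to the target.

> **Mechanism 2** Two-agent Lineup
>
> 1. Both agents report their signals.
> 2. Draw and announce a uniform role assignment and a uniform mode. Draw independent uniform $u,v,\zeta\in[0,1]$. The judge is told $(u,\zeta)$. He names $e\in\mathcal X_T$ and, in audit mode, a bit $b$. The target is told $v$ and names $d\in\mathcal X_T$.
> 3. Run the lineup with decoy $d$, omitting $\gamma$ in bonus mode. In audit mode, let $A=(S-M+2)/3\in[0,1]$.
> 4. Pay
> $$U_J=-L_u(\hat t,e)+\begin{cases}S+(2v-1)d&\text{bonus,}\\ A+b(A-\zeta)&\text{audit,}\end{cases}$$
> $$U_T=-L_v(e,d)+(u-\tfrac12)e-\begin{cases}0&\text{bonus,}\\ M+b(1+\zeta)&\text{audit.}\end{cases}$$

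In truthful play, $e$ is the $u$-quantile of $P_{T|j}$, and $d$ is the $v$-quantile of the law of $t'$ given $t$. The bit $b$ doubles the judge's stake at price $\zeta$, and its truthful value is $\mathbf 1[(G_\pi(j)+2)/3>\zeta]$. All payments lie in $[-5,2]$.

**Theorem 2.** *If $P$ is relevant and has full support, Mechanism 2 is strongly truthful. With $\alpha=\inf r$, the three statements of Theorem 1 hold with the respective bounds*

$$\alpha D^2/96,\qquad \alpha\,\delta(j,j')^2/(96K^2),\qquad \alpha D^2/16 .$$

The proof is in Appendix B.2.

### 3.3 Approximate Equilibria for Finite Signal Spaces

The dimension-free bounds above concern the signal reports. The incentive to name the right *decoy* is strict, but it can be tiny for the decoy's last digits. When $\mathcal X_i=\{0,1\}^\ell$, we can strengthen it by forging one bit at a time. Fix an integer $R\ge1$.

> **Mechanism 3** Bit-by-bit Lineup
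>
> 1. All three agents report. Draw and announce a uniform role assignment. A hidden fair coin makes the run a *test* or *live*.
> 2. For $a=1,\dots,\ell$, the forger is told a uniform $u_a\in[0,1]$, names $c_a\in\{0,\dots,R\}$, and is then told a bit $z_a$. In a test, $z_a=\hat t_a$. In a live run, $z_a\sim\mathrm{Bernoulli}(c_a/R)$.
> 3. In a test, the judge pays the forger $\frac1{\ell R}\sum_a\sum_{m=1}^{c_a}\big(z_a-\frac{m-u_a}{R}\big)$, and the game ends.
> 4. In a live run, hold the lineup with decoy $z$. Pay the forger $0$, the target $-M$, and the judge $S-M$.

A truthful forger names $c_a=\lfloor Rp_a+u_a\rfloor$, where $p_a$ is her probability that $\hat t_a=1$ given $\hat t_{<a}=z_{<a}$.

**Theorem 3.** *If $P$ is relevant and has full support, Mechanism 3 is strongly truthful, and the statements of Theorem 1 hold with each bound halved. In every $\varepsilon$-equilibrium with reporting rules $\theta$, truthful welfare minus actual welfare is at least*

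$$\tfrac12\,\mathbb E_\pi\big[V_\pi-V_\pi(\theta)\big]-\ell\big(\sqrt{12\varepsilon}+2/R\big).$$

The proof is in Appendix B.3. When $D$ is constant, suitable $R=O(\ell)$ and $\varepsilon=\Omega(\ell^{-2})$ keep every blind $\varepsilon$-equilibrium a constant below truth-telling. The reports then have $O(\ell\log\ell)$ bits.

## 4 Single-Round Mechanisms Need Long Reports

### 4.1 Setting

Each of $n$ agents has $N$ possible signals. A *$k$-bit single-round mechanism* draws a random $\omega$ and sends each agent a question that depends on $\omega$. Each agent returns one of at most $2^k$ messages. Payments are arbitrary measurable functions of $\omega$ and the messages. This covers signals, finite-precision forecasts and answers about virtual signals.

We also allow $h$ tasks with independent signals drawn from $P$. In that case $k$ counts all of an agent's bits.

An agent *simulates* if she discards her signals and runs her strategy on fresh draws from her marginal. A mechanism is *$\varepsilon$-insensitive* at $P$ if both of the following hold.

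- In every strategy profile, no agent loses more than $\varepsilon$ by simulating.
- If all agents switch from an equilibrium to simulating it, the result is an $\varepsilon$-equilibrium, and each expected payment changes by at most $\varepsilon$.

### 4.2 Heterogeneous Agents

Call a prior *well separated* if its marginals are uniform, $\frac12\le r\le\frac32$, $D\ge\frac14$, and $\delta(j,j')\ge\frac16$ for all distinct signals of each agent. Such a prior is relevant.

**Theorem 4.** *Let $n\in\{2,3\}$ and let $N\ge500$ be even. For every $k$-bit single-round mechanism there is a full-support, well separated prior with the following properties.*

1. *With one task, take any strategy profile and any agent whose payment has finite standard deviation $\mathrm{sd}$. Simulating changes her expected payment by at most $9\sqrt{k/N^{n-1}}\cdot\mathrm{sd}$.*
2. *With $h$ tasks and payments in $[0,1]$, the mechanism is $9h\sqrt{k/N^{n-1}}$-insensitive.*

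The proof is in Appendix C.1. Rescaling the payments in Theorems 1 and 2 gives our main conclusion.

**Corollary 1.** *Consider one question, $n\in\{2,3\}$ agents with $\ell$-bit signals, payments in $[0,1]$, and the class of full-support, well separated priors.*

- *With three rounds and at most $2\ell+2$ bits per agent, there is a strongly truthful mechanism in which every misreport costs at least an absolute constant.*
- *With one round, a mechanism that has, for each such prior, a strategy profile in which simulating costs a constant needs reports of $\Omega(2^{(n-1)\ell})$ bits.*

For three agents the rate in Theorem 4 is nearly attained by a version of single-round DPP with $k$ virtual questions (Appendix C.2).

**Proposition 1.** *Let $N=2^\ell$ and $\ell\le k<N^2$. There is a $k$-bit single-round mechanism for three agents, with unbounded payments, in which agents 2 and 3 report their signals. It is strongly truthful at every relevant full-support prior. At truth-telling, each of agents 2 and 3 loses at least*

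$$\frac{I(X_2;X_3\mid X_1)}{4\ell}\cdot\frac{\sqrt k}{N}\cdot\mathrm{sd}$$

*by simulating.*

For the three-agent priors constructed in Theorem 4, this conditional mutual information exceeds $0.13$ nats.

### 4.3 The Setting of the Bayesian Truth Serum

The obstruction persists for homogeneous agents whose signals are strongly dependent in pairs.

**Theorem 5.** *Let $n\ge3$ and $N=2B\kappa$, with integers $\kappa\ge B\ge40$. For every $k$-bit single-round mechanism with $h$ tasks and payments in $[0,1]$, there is a full-support prior with the following properties.*

1. *Signals are i.i.d. given a finite state.*
2. *The law of any two signals is at total variation distance at least $\frac12$ from the product of their marginals.*
3. *The law of any three signals is relevant and has $D\ge\frac12$.*
4. *The mechanism is $h\big(2n^2/B+17\sqrt{n^3kB/N}\big)$-insensitive.*

The proof is in Appendix C.3. For fixed $n$ and $h$, take $B$ to be a large constant. Constant incentives then require $k=\Omega(N)$. On the same priors, a blind report in Mechanism 1 costs at least $1/96$.

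## 5 Conclusion

Under full support and stochastic relevance, strongly truthful elicitation of one answer needs neither a reported distribution nor the logarithmic score. A decoy and a few bits suffice. Interaction is what allows such short reports to carry substantial incentives.

Two questions remain. Can two rounds give the guarantees of Theorem 1? And is the dependence on $\ell$ in Theorem 3 necessary?

## A Properties of the Lineup

### A.1 Proof of Lemma 1

Fix $f$ and $j$. Let $\nu=P_{T|f}$ and $r=r(\cdot\mid f,j)$. Let $r'$ be any positive probability density with respect to $\nu$. Put

$$\Sigma=r(x)+r(y),\qquad \Sigma'=r'(x)+r'(y),\qquad C=r(x)r'(y)-r'(x)r(y),$$

and $q'=r'(x)/\Sigma'$. Then $q_j-q'=C/(\Sigma\Sigma')$. By (3), the pair $(x,y)$ has conditional density $W\Sigma/2$ with respect to $\nu\otimes\nu$. Therefore

$$\tfrac12\mathbb E[(q_j-q')^2\mid f,j]=\frac14\iint\frac{W\,C^2}{\Sigma\,\Sigma'^2}. \tag{4}$$

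Since $\int C\,d\nu(y)=r(x)-r'(x)$, we have $\iint|C|\ge2\,\mathrm{TV}(r\nu,r'\nu)$. So (4) is positive whenever $r\nu\neq r'\nu$. Take $r'=r(\cdot\mid f,j')$. Relevance and full support then give $\Delta_\pi(j,j')>0$.

If $r'\le K'$, then $\iint\Sigma\Sigma'^2\le 4K'^2\iint\Sigma=8K'^2$. By Cauchy–Schwarz, (4) is at least

$$\frac\alpha4\cdot\frac{(\iint|C|)^2}{\iint\Sigma\Sigma'^2}\ge\frac{\alpha\,\mathrm{TV}(r\nu,r'\nu)^2}{8K'^2}.$$

Taking $r'=r(\cdot\mid f,j')$ and averaging over $f$ gives the bound on $\Delta_\pi$. Taking $r'\equiv1$ gives $q'=\frac12$ and $K'=1$, and Jensen's inequality gives the bound on $V_\pi$. ∎

### A.2 Proof of Lemma 2

The judge can compute $\gamma$ from what he knows. Given his information, his expected value of $S-M$ is

$$\beta(q_j-\tau)-\mathbf 1[\beta\ne\gamma]\le\gamma(q_j-\tau).$$

Because $|q_j-\tau|<1$, equality holds exactly when $\beta=\gamma$. Integrating with (1) proves the first claim.

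A blind report is independent of $(f,j,x,y,Y,\tau)$. Integrating $j$ out of (3) leaves a density symmetric in $t$ and $t'$, so $Y$ is independent of $(f,x,y)$. Hence

$$\tfrac18+V_\pi-\mathbb E\Delta_\pi(j,\hat j)=\mathbb E\,\gamma(Y-\tau)=\mathbb E\,\gamma(\tfrac12-\tau)\le\tfrac18.\qquad∎$$

### A.3 Proof of Lemma 3

The garbling randomness is independent of everything else, so the judge's posterior for $Y=1$ is $\hat q$. By (1), his best expected score is $\frac12\mathbb E\hat q^2=\frac18+V_\pi(\theta)$. Since $\hat q$ is a conditional expectation of $q_j$,

$$V_\pi-V_\pi(\theta)=\tfrac12\mathbb E(q_j-\hat q)^2\ge0 .$$

If $\theta_T$ is blind, the judge's view is independent of $Y$, so $\hat q=\frac12$.

Suppose $V_\pi(\theta)=V_\pi$. Then $q_j(f,x,y)$ is almost surely a fixed function of $(j,\hat f,\hat x,\hat y)$. The density (3) is positive, so the same holds when $f,j,x,y$ are drawn independently from their marginals and then garbled. We work under this product law.

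Given $\hat x$, draw a conditionally independent copy $x^\circ$ of $x$. The pairs $(x,\hat x)$ and $(x^\circ,\hat x)$ have the same law, and $(x,x^\circ,\hat x)$ is independent of $(f,\hat f,j,y,\hat y)$. Thus $q_j(f,x,y)=q_j(f,x^\circ,y)$ almost surely. It follows that $r(x\mid f,j)=r(x^\circ\mid f,j)$ almost surely.

By Fubini's theorem and the second formula for $r$, almost every pair $(x,x^\circ)$ satisfies $P_{J|f,x}=P_{J|f,x^\circ}$ for almost every $f$. Relevance, with judge and target exchanged, forces $x=x^\circ$ almost surely. So the law of $x$ given $\hat x$ is almost surely a point mass, and $\theta_T$ is invertible. ∎

## B Proofs in Sect. 3

### B.1 Proof of Theorem 1

**Truthfulness.** Fix an agent and let the others be truthful. We compare an arbitrary strategy with truth-telling in each role.

- *Forger.* Her payment is $-L_u(t,d)$. Its unique maximizer in expectation is almost surely the truthful quantile, whatever she reported.
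- *Target.* Her payment is $-M\le0$. Truth-telling attains $0$.
- *Judge.* The lineup is ideal, and $L_u(t,d)$ does not depend on his play. By Lemma 2 he loses at least $\Delta_\pi(j,\hat j)$.

So no role offers a gain. If a strategy loses nothing, Lemma 1 shows that the report is almost surely truthful when the agent is the judge. The report precedes the roles, so it is almost surely truthful in every role. The three cases then force all later moves to be truthful as well. Thus the equilibrium is strict.

Each agent is the judge with probability $1/3$, so Lemmas 1 and 2 give statements 1 and 2.

**Strongly truthful.** Take any equilibrium, with reporting rules $\theta$. The decoy is the forger's last move, and her payment is $-L_u(\hat t,d)$. So $d$ is almost surely the $u$-quantile of the law of $\hat t$ given $f$.

Given all signals and seeds, $d$ therefore has the law of $\theta_T(t')$, with $t'\sim P_{T|f}$ and fresh randomness. The judge does not see $u$, and the reports were made before $u$ was drawn. He thus faces exactly the $\theta$-garbled lineup. By Lemma 3, welfare is

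$$\mathbb E[S-2M]\le\tfrac18+\mathbb E_\pi V_\pi(\theta)\le\tfrac18+\mathbb E_\pi V_\pi .$$

The right side is the truthful welfare. Every agent is sometimes the target, so equality requires every reporting rule to be invertible. If all rules are blind, the gap is at least $\mathbb E_\pi V_\pi\ge D^2/8$. ∎

### B.2 Proof of Theorem 2

**Truthfulness.** Suppose the other agent is truthful.

The target cannot influence $e$ or $b$. Given her information in round 2, $e$ has the law of $t'$ given $t$. So the truthful decoy uniquely minimizes her expected $L_v(e,d)$. Truthful play also achieves $M=0$.

The judge cannot influence $d$, and he faces the ideal lineup. The truthful $e$ uniquely minimizes his expected $L_u(t,e)$. In bonus mode, the truthful $\beta$ uniquely maximizes his expected score.

In audit mode, apply Lemma 2 with $(u,\zeta)$ treated as part of his seed. His conditional expectation of $A$ is at most

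$$\xi=\big(G_\pi(j)-\Delta_\pi(j,\hat j)+2\big)/3 .$$

His conditional expectation of $A+b(A-\zeta)$ is then at most $\xi+(\xi-\zeta)_+$. This function of $\xi$ has slope at least $1$, and truth-telling attains it with $\Delta_\pi=0$. So he loses at least $\Delta_\pi(j,\hat j)/3$.

An agent is an audited judge with probability $1/4$. Lemmas 1 and 2 now give the first two bounds. A strategy that loses nothing must report truthfully. All its later moves are then truthful almost surely, since ties in $\tau$ and $\zeta$ have probability zero.

**Strongly truthful.** Fix an equilibrium and a role assignment. We split the sum of the payments into four parts.

*(a) The part $-L_u(\hat t,e)+(u-\frac12)e$.* The target never sees $e$, so $e$ affects the judge's payment only through $L_u$. In both modes, $e$ is therefore almost surely the $u$-quantile of $\hat t$ given $j$. By (2), this part has mean zero. Also, given the target's information in round 2, $e$ has the law of $\theta_T(t')$ given $t$, with fresh randomness.

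*(b) The part $-L_v(e,d)+\mathbf 1[\text{bonus}](2v-1)d$.* Let $\lambda$ be the least expected loss $\mathbb EL_v(e,d)$ that the target can achieve. By (a), it is the same in both modes. In bonus mode, $d$ affects her payment only through $L_v$, so she names the $v$-quantile. Then $\mathbb EL_v=\lambda$, and $\mathbb E(2v-1)d=2\lambda$ by (2). In audit mode, $\mathbb EL_v\ge\lambda$. So this part has mean at most $\frac12(2\lambda-\lambda)-\frac12\lambda=0$.

*(c) The audit part $A+b(A-\zeta)-b(1+\zeta)-M$.* The judge receives $A$ with the positive coefficient $1+b$, so his final move almost surely maximizes the conditional mean of $A$. Nothing that the target sees depends on $(u,\zeta,e,b)$. Hence the mean of $A$, given his information in round 2, is a number $\xi\in[0,1]$ that depends only on his signal and seed. It follows that $b=\mathbf 1[\xi>\zeta]$ almost surely. Given $\xi$,

$$\mathbb E[A+b(A-\zeta)]=\xi+\tfrac12\xi^2=\mathbb E[b(1+\zeta)].$$

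So this part has mean $-\mathbb EM\le0$ in audit mode.

*(d) The bonus part $S$.* By (a) and (b), the bonus decoy has the law of $\theta_T(t')$ given all signals and seeds. The judge therefore faces the $\theta$-garbled lineup, and Lemma 3 applies.

Altogether, welfare is at most $\frac12\big(\frac18+\mathbb E_\pi V_\pi(\theta)\big)$. At truth-telling, parts (a)–(c) have mean zero, so welfare is $\frac12\big(\frac18+\mathbb E_\pi V_\pi\big)$. Lemmas 1 and 3 finish the proof. ∎

### B.3 Proof of Theorem 3

The forger is paid only in tests, where her moves do not affect the bits she is shown. Fix her signal and seed, and let $p_a=\Pr[\hat t_a=1\mid f,\hat t_{<a}=z_{<a}]$. At step $a$ she should accept exactly the prices $(m-u_a)/R$ that lie below $p_a$. Her almost surely unique best move is thus $c_a^*=\lfloor Rp_a+u_a\rfloor$, whose mean over $u_a$ is $Rp_a$.

**Exact equilibria.** She plays $c_a^*$ at every prefix that has positive probability in a test, for almost every $(u_1,\dots,u_a)$. Her strategy cannot depend on the hidden coin. By induction on $a$, a live run reaches only such prefixes, and its next bit equals $1$ with probability $p_a$. So the live decoy has exactly the law of $\hat t$ given $f$.

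Tests contribute no welfare, and in a test neither the judge nor the target can affect their own payment. The proof of Theorem 1 now applies, with a factor $\frac12$ for the probability of a live run.

**Approximate equilibria.** Let $g_a$ be her conditional regret in a test for the term $\frac1R\sum_{m\le c_a}\big(z_a-\frac{m-u_a}R\big)$. Put $s=|c_a-c_a^*|$. She decides wrongly on $s$ consecutive prices on one side of $p_a$, so $g_a\ge s(s-1)/(2R^2)$. Therefore

$$|c_a/R-p_a|\le(s+1)/R\le\sqrt{2g_a}+2/R .$$

Let $\bar g_\pi=\frac1\ell\sum_a\mathbb Eg_a$, with expectations taken in a test under $\pi$. A test under $\pi$ has probability $1/12$. Summing the three $\varepsilon$-equilibrium conditions gives $\sum_\pi\bar g_\pi/12\le3\varepsilon$, that is, $\mathbb E_\pi\bar g_\pi\le6\varepsilon$.

Couple a live run with a test on an independent copy of $\hat t$ given $f$, using the same seed and the same $u_a$. The two runs first differ at step $a$ with probability at most the test expectation of $|c_a/R-p_a|$. By Jensen's inequality, the live decoy equals an exact decoy except with probability

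$$\eta_\pi\le\ell\big(\sqrt{2\bar g_\pi}+2/R\big).$$

Since $|S|\le1$, Lemma 3 gives $\mathbb ES\le\frac18+V_\pi(\theta)+2\eta_\pi$ in live runs. Welfare is at most half the average of this bound over $\pi$. Finally, $\mathbb E_\pi\eta_\pi\le\ell(\sqrt{12\varepsilon}+2/R)$. ∎

## C Proofs in Sect. 4

For each $\omega$, let $\Phi_\omega$ be the set of functions

$$\varphi(x)=U_i\big(\omega,m_1(x_1),\dots,m_n(x_n)\big),$$

where $i$ ranges over agents and $m_1,\dots,m_n$ range over all maps from one signal to a message. Then $|\Phi_\omega|\le n2^{nkN}$. For a prior with uniform marginals, put

$$\epsilon(P)=\mathbb E_\omega\max_{\varphi\in\Phi_\omega}|\mathbb E_P\varphi-\mathbb E_\mu\varphi| .$$

**Lemma 4.** *If $P$ has uniform marginals, a mechanism with $h$ tasks and payments in $[0,1]$ is $2h\epsilon(P)$-insensitive at $P$.*

*Proof.* Let $\bar U_i(\sigma;P)$ be agent $i$'s expected payment under the profile $\sigma$. Change the law of the tasks from $P$ to $\mu$, one task at a time. Given $\omega$, the seeds and the other tasks' signals, the payment is a member of $\Phi_\omega$ as a function of the current task. Hence, for every $\sigma$,

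$$|\bar U_i(\sigma;P)-\bar U_i(\sigma;\mu)|\le h\epsilon(P). \tag{5}$$

Under $\mu$, simulating changes no expected payment. Applying (5) twice bounds the loss from simulating by $2h\epsilon(P)$.

If everyone simulates an equilibrium $\sigma$, agent $i$ earns $\bar U_i(\sigma;\mu)$. By deviating to $\sigma_i'$ she earns

$$\bar U_i(\sigma'_i,\sigma_{-i};\mu)\le\bar U_i(\sigma'_i,\sigma_{-i};P)+h\epsilon(P)\le\bar U_i(\sigma;P)+h\epsilon(P)\le\bar U_i(\sigma;\mu)+2h\epsilon(P).\qquad∎$$

### C.1 Proof of Theorem 4

**The prior.** Let $m=N/2$. Write each signal as a pair $(a_i,s_i)$, with a name $a_i\in[m]$ and a sign $s_i\in\{\pm1\}$. Choose $g:[m]^n\to\{\pm1\}$ uniformly at random, and set

$$P_g(a,s)=N^{-n}\big(1+\tfrac12g(a)s_1\cdots s_n\big).$$

Any $n-1$ signals are independent and uniform. So $r\in\{\frac12,\frac32\}$ and $D=\frac14$. If one agent simulates, the signals fed to the strategies have law $\mu$.

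Consider two distinct signals of one agent, and compare their values of $g(a)s_1\cdots s_n$ as the other signals vary. If the names are equal, the values always differ. For distinct names, use Hoeffding's inequality and a union bound. Except with probability $3m^2e^{-m/18}<\frac12$, every such pair differs on at least a third of the entries. In that event $\delta\ge\frac16$ throughout, and $P_g$ is well separated.

**No short reports correlate with $g$.** For $\varphi\in\Phi_\omega$, let

$$\hat\varphi(a)=\mathbb E_s[s_1\cdots s_n\,\varphi(a,s)],\qquad Z_\varphi=\frac{\sum_ag(a)\hat\varphi(a)}{\|\hat\varphi\|_2},$$

where the signs are uniform and $0/0=0$. Since $\mu\le2P_g$,

$$\|\hat\varphi\|_2^2\le m^n\,\mathrm{Var}_\mu\varphi\le2m^n\,\mathrm{Var}_{P_g}\varphi .$$

Consequently,

$$|\mathbb E_{P_g}\varphi-\mathbb E_\mu\varphi|=\frac{|Z_\varphi|\,\|\hat\varphi\|_2}{2m^n}\le|Z_\varphi|\sqrt{\frac{\mathrm{Var}_{P_g}\varphi}{2m^n}} . \tag{6}$$

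Each $Z_\varphi$ is a normalized Rademacher sum, so $\mathbb E_g\exp(Z_\varphi^2/4)\le\sqrt2$. Let $Z_\omega=\max_{\varphi\in\Phi_\omega}|Z_\varphi|$. Jensen's inequality gives

$$\mathbb E_gZ_\omega^2\le4\ln(\sqrt2\,|\Phi_\omega|)\le3nkN .$$

By Markov's inequality, $\mathbb E_\omega Z_\omega^2\le6nkN$ with probability at least $\frac12$. Fix such a $g$ for which $P_g$ is also well separated.

**Conclusion.** Take any strategy profile, which may depend on $g$. Given $\omega$ and the seeds, the payment is some $\varphi\in\Phi_\omega$. Average (6), using Cauchy–Schwarz and the law of total variance. Simulating changes the expected payment by at most

$$\sqrt{\frac{6nkN}{2m^n}}\cdot\mathrm{sd}=\sqrt{\frac{3n2^nk}{N^{n-1}}}\cdot\mathrm{sd}\le9\sqrt{\frac{k}{N^{n-1}}}\cdot\mathrm{sd}.$$

For payments in $[0,1]$, every variance is at most $\frac14$. Then (6) gives $\epsilon(P_g)\le\frac92\sqrt{k/N^{n-1}}$, and Lemma 4 applies. ∎

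### C.2 Proof of Proposition 1

We use Target DPP [20, Theorem 3 and its proof]. Agent 1 forecasts a target's report before and after seeing a source's report, where target and source are agents 2 and 3 in random order. If her two log losses are $\Lambda^0$ and $\Lambda^+$, the payments to agent 1, the target and the source are

$$-\Lambda^0-\Lambda^+,\qquad\Lambda^0-\Lambda^+,\qquad2\Lambda^0. \tag{7}$$

For finite, relevant, full-support priors, truth-telling is a strict equilibrium. With optimal forecasts, welfare is $2I(\theta_2(X_2);\theta_3(X_3)\mid X_1)$. This is maximal only when both rules are permutations.

**The mechanism.** A *context* is a pair $(w,z)$, where $w$ is a source signal or $\emptyset$, and $z$ is a binary string of length less than $\ell$. There are $N^2-1$ contexts. Select $k$ of them uniformly, each with a uniform price $\tau$. Show these and the roles to agent 1 only. She returns a bit $\beta$ for each selected context.

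A context is *active* if $z$ is a prefix of the target's report and $w$ is either $\emptyset$ or the source's report. Let $Y$ be the target's next bit. The loss of an active selected context is

$$\frac{(1-\beta)Y}{\tau}+\frac{\beta(1-Y)}{1-\tau}.$$

Let $\Lambda^0$ and $\Lambda^+$ be the total losses with $w=\emptyset$ and $w\ne\emptyset$, and pay according to (7).

**Strongly truthful.** Let $p$ be agent 1's probability of $Y=1$, given that the context is active. Her almost surely unique best answer is $\beta=\mathbf 1[p>\tau]$. Averaged over $\tau$, the loss is then $-\ln p$ if $Y=1$ and $-\ln(1-p)$ if $Y=0$.

Put $\rho=k/(N^2-1)$. By the chain rule for probabilities, the means of $\Lambda^0$ and $\Lambda^+$, given her signal and the reports, are $\rho$ times the log losses in Target DPP. Strictness and the welfare comparison therefore carry over.

**Incentives.** At truth-telling, an active selected context has second moment

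$$p\int_p^1\tau^{-2}d\tau+(1-p)\int_0^p(1-\tau)^{-2}d\tau=1 .$$

So each of $\Lambda^0$ and $\Lambda^+$ is a sum of $\ell$ terms of $L^2$ norm $\sqrt\rho$. This gives $\mathrm{sd}\le2\ell\sqrt\rho$.

Write $I=I(X_2;X_3\mid X_1)$. A truthful target earns $\rho I$. A simulating target earns at most $0$, by Jensen's inequality. The source's payment does not depend on her report. Simulating thus loses at least

$$\frac{\rho I}{2}\ge \frac{I\sqrt\rho}{4\ell}\cdot\mathrm{sd}\ge\frac{I\sqrt k}{4\ell N}\cdot\mathrm{sd}.\qquad∎$$

### C.3 Proof of Theorem 5

**The prior.** Draw $\kappa$ independent uniform permutations of $[N]$. Cut each into consecutive blocks of size $B$, giving $\kappa$ partitions. The state is a uniform block of a uniform partition, and signals are i.i.d. uniform on that block. This prior $P$ has uniform marginals.

Two signals always share a block. Two independent uniform signals share one with probability at most $(\kappa(B-1)+1)/N<\frac12$. This gives statement 2 with strict inequality.

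**Insensitivity.** Fix $\varphi$ with values in $[0,1]$, and view $H=\mathbb E_P\varphi$ as a function of the permutations. Both $\mu$ and the average of $P$ are uniform when conditioned on distinct signals. Both produce a repeated signal with probability at most $n^2/(2B)$. Hence $|\mathbb EH-\mathbb E_\mu\varphi|\le n^2/(2B)$.

Swapping two entries of one permutation changes $H$ by at most $c=2n/(N\kappa)$. The martingale that exposes the $N\kappa$ entries in order therefore has increments at most $c$ [11]. By Azuma's inequality, $H-\mathbb EH$ is subgaussian with variance proxy $4n^2/(N\kappa)$. Since $\ln(2|\Phi_\omega|)\le nkN$, the subgaussian maximal inequality gives

$$\mathbb E\,\epsilon(P)\le\frac{n^2}{2B}+\sqrt{\frac{8n^3k}{\kappa}} .$$

So with probability at least $\frac12$,

$$\epsilon(P)<\frac{n^2}B+6\sqrt{\frac{n^3k}\kappa}. \tag{8}$$

**Conditional dependence.** $D$ is the total variation distance between the laws of $(f,j,t)$ and $(f,j,t')$, where $t'\sim P_{T|f}$. The first triple always lies in one block. In the second, $j$ and $t'$ come from the blocks of $f$ in two independently chosen partitions. It can lie in one block only in the following ways, with probabilities averaged over the permutations.

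- The two partitions coincide, or $f\in\{j,t'\}$. This has probability at most $1/\kappa+2/B$.
- Otherwise, the common block belongs to one of those two partitions. This has probability at most $2B/N$.
- Otherwise, it belongs to another partition. This has probability at most $\kappa(B/N)^2$.

The total is less than $\frac18$. By Markov's inequality, $D>\frac12$ with probability at least $\frac34$.

**Relevance.** An agent with signal $x$ gives probability $1/B$ to a peer having signal $x$. An agent with another signal does so only if the two signals share a block in every partition. This happens for some pair with probability at most

$$N^2(B/N)^\kappa\le4\kappa^4(2\kappa)^{-\kappa}<\tfrac18 .$$

So some choice of permutations satisfies (8), has $D>\frac12$, and gives distinct signals distinct posteriors about a peer.

Now replace each signal, independently and with a sufficiently small probability, by a uniform one. The prior remains conditionally i.i.d. with uniform marginals, and it gains full support. The strict inequalities and the distinct posteriors persist by continuity.

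Finally, suppose relevance failed for some $j\ne j'$. Then $p(f,j,t)/p(f,j',t)$ would not depend on $t$. By exchangeability it would not depend on $f$ either. So $j$ and $j'$ would have the same posterior, a contradiction.

Lemma 4 and (8), with $\kappa=N/(2B)$, give statement 4. ∎
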